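# Convex Delay Percentiles for Non-work-preserving Packet Transmission over a Continuously Sensed On/Off Markov Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary user that repeats interrupted packets must choose a packet duration $T$ that meets a deadline $d$ with high probability. We ask whether the feasible pairs $(T,d)$ form a convex set. For a two-state Markov primary channel with continuous or Poisson sensing, we prove that the probability of meeting the deadline is jointly log-concave in $(T,d)$. Hence every delay percentile is convex in $T$. This holds for a single packet arriving at a stationary channel, and for the steady-state total delay of a first-in-first-out queue with Poisson arrivals. The proof represents the delay as a convex function of $T$ and the birth times of Yule processes. For periodic sensing with period $T_s$ and durations of at least $3T_s$, log-concavity holds up to a shift in duration of $T_s$, or $2T_s$ with missed detection. A shift of order $T_s$ is necessary even for a single packet. Finally, we extend the exact single-packet result to acyclic networks of independent links, where power allocation under a delay outage constraint becomes a convex program.

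**Index Terms.** Cognitive radio, extended delivery time, log-concavity, Yule process, M/G/1 queue.

## I. Introduction

Interweave cognitive radio lets a secondary user (SU) transmit in the gaps left by a licensed primary user (PU). Under the non-work-preserving strategy, a packet that is cut off by the PU is sent again from its beginning. The time until delivery, including all waiting and wasted transmission, is called the extended delivery time (EDT) [1], [2].

The packet duration is a design variable, set through the payload, the rate or the power. Delay requirements usually concern a percentile. In this paper, we study how the percentiles of the EDT, and of the total delay in a queue, depend on the packet duration.

### A. Previous Work

Queues with repeated service go back to Gaver [3], and queues with an exceptional first service to Welch [4]. Usman, Yang and Alouini [1] derive the EDT density for a fixed packet duration under continuous and periodic sensing, with an approximation for missed detection. They also obtain the mean queuing delay. Their density for continuous sensing is a signed sum of shifted hypergeometric terms, from which the dependence on the duration is hard to read.

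In the restart literature, [5] and [6] give tail asymptotics, and [7] gives sharp error bounds for the exponential approximation. The effect of the restart rate on quantiles is studied in [8]. These works do not address convexity of percentiles in the task length.

Convexity in a service parameter is classical for mean waiting times [9]. The theory of strong stochastic convexity [10] obtains such results by writing the delay as a convex function of the parameter on each sample path. This controls expectations of increasing convex costs, but it does not control percentiles. For percentiles we use Prékopa's approach to chance constraints [11], which needs convexity jointly in the parameter and in log-concave noise. The physical EDT is not even continuous in $T$: it jumps whenever the packet outgrows an idle period.

We therefore rebuild the delay from different random variables. The construction uses the order-statistics property of Yule birth times [12], which also underlies the known law of the total branch length of a Yule tree [13].

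### B. Contribution

For a two-state Markov PU with continuous or Poisson sensing, we prove that the EDT distribution function is jointly log-concave in the packet duration and the deadline (Theorem 1). We prove the same for the steady-state total delay with Poisson arrivals (Theorem 3). The latter holds although, with continuous sensing, the service time of a queued packet does not have a log-concave distribution function.

For periodic sensing and durations of at least $3T_s$, we prove log-concavity up to a shift of at most two sensing periods (Theorems 2 and 3). Missed detection is treated without approximation. Theorem 4 extends Theorem 1 to networks. To the best of our knowledge, these results and the convex representations behind them are new.

Section II gives the model. Sections III and IV treat the single packet and the queue. Section V applies the results to network design, and Section VI concludes.

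## II. System Model and Problem Formulation

We use the channel model of [1]. The PU alternates between independent exponential busy and idle periods with means $\lambda$ and $\mu$. We take $\mu$ as the unit of time and write
$$
\nu=1/\lambda,\qquad \alpha=1+\nu,\qquad \pi=\nu/\alpha .
$$
Thus $\pi$ is the stationary idle probability. A packet needs $T>0$ units of uninterrupted transmission. The SU stops as soon as the PU returns, and never senses a busy channel as idle.

A packet is *released* when it reaches the head of the queue. It then acquires the channel in one of the following ways.

- **Continuous sensing.** The SU starts as soon as the channel is idle.
- **Poisson sensing.** The SU may start only at the points of an independent Poisson process of rate $\sigma$. Independent missed detections simply reduce $\sigma$.
- **Periodic sensing.** The SU senses at release, and again $T_s$ after each unsuccessful sensing or interruption. An idle channel is missed with probability $p_e\in[0,1)$, independently each time. Sensing is *perfect* if $p_e=0$.

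Let $F(T,d)$ be the probability that a single packet, released into a stationary channel, has EDT at most $d$. Superscripts $(c)$, $(\sigma)$, $(p)$ and $(im)$ denote continuous, Poisson, perfect periodic and imperfect periodic sensing.

For $0<\theta<1$, put $T_\theta=(1-\theta)T_0+\theta T_1$ and $d_\theta=(1-\theta)d_0+\theta d_1$. We study the inequality
$$
F(T_\theta-\delta,\,d_\theta)\ \ge\ F(T_0,d_0)^{1-\theta}\,F(T_1,d_1)^{\theta}. \tag{1}
$$
Joint log-concavity means that (1) always holds with $\delta=0$. In that case, for each $\varepsilon\in(0,1)$, the set $\{F\ge1-\varepsilon\}$ is convex. This set is the epigraph of the percentile
$$
Q_\varepsilon(T)=\inf\{d:F(T,d)\ge1-\varepsilon\},
$$
so $Q_\varepsilon$ is convex.

Throughout, $\mathcal L_X(s)=E[e^{-sX}]$ and $u=s+1$. For a finite random variable $R\ge0$, define
$$
g_R(s)=\int_0^\infty e^{-uy}\Pr(T+R>y)\,dy=\frac{1-E[e^{-u(T+R)}]}{u}. \tag{2}
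$$
We write $\widetilde R$ for the tilted variable with transform $E[e^{-uR}]/E[e^{-R}]$.

## III. Extended Delivery Time Analysis

In this section, we first introduce the representation on which the analysis rests. We then consider the sensing scenarios in turn.

### A. Convex Representations

Let $\xi=(\xi_1,\xi_2,\dots)$ be independent exponential variables of mean one. Consider a family of $[0,\infty]$-valued variables $X_{\mathbf T}$, indexed by $\mathbf T\in(0,\infty)^m$. We say that it has a *convex representation* if, for every $\mathbf T$,
$$
X_{\mathbf T}\overset{d}{=}\lim_{n\to\infty}f_n(\mathbf T,\xi).
$$
Here $0\le f_1\le f_2\le\cdots$, and each $f_n$ is a finite, jointly convex function of $\mathbf T$ and finitely many of the positive coordinates $\xi_j$.

Prékopa's theorem [11] states that if $h(x,y)$ is log-concave on $\mathbb R^k\times\mathbb R^l$, then $\int h(x,y)\,dy$ is log-concave in $x$. Apply it to the indicator of the convex set $\{(\mathbf T,d,\xi):f_n(\mathbf T,\xi)\le d\}$, multiplied by the density $e^{-\sum_j\xi_j}$ of the coordinates involved. It shows that $\Pr(f_n\le d)$ is log-concave in $(\mathbf T,d)$. These probabilities decrease to $\Pr(X_{\mathbf T}\le d)$, and pointwise limits preserve log-concavity. This proves the first of three properties.

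**(P1)** If $X_{\mathbf T}$ has a convex representation, then $\Pr(X_{\mathbf T}\le d)$ is jointly log-concave in $(\mathbf T,d)$.

**(P2)** Given finitely many independent families with convex representations, any sum of them, or maximum of such sums, has a convex representation.

**(P3)** Let $S_1,S_2,\dots$ be independent copies of a finite-valued family with a convex representation. Let $I_1,I_2,\dots$ be exponential with a fixed rate $a>0$, independent of each other and of the $S_i$. Then $\sup_{k\ge0}\sum_{i=1}^k(S_i-I_i)$ has a convex representation.

For (P2), assign disjoint subsequences of $\xi$ to the families, and note that sums and maxima preserve convexity and increasing limits. For (P3), do the same, and write $I_i=\xi_i'/a$ using one more subsequence. If $f_n^{(i)}$ represents $S_i$, the functions
$$
\max_{0\le k\le n}\ \sum_{i=1}^k\big(f_n^{(i)}-\xi_i'/a\big)
$$
are convex and nonnegative, and they increase to the required supremum.

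We now construct the basic family. Fix a finite random variable $R\ge0$ whose law does not depend on $T$, and set
$$
\ell(x)=\log\frac{E[e^{-\min(x,R)}]}{E[e^{-R}]}\quad(x\in\mathbb R),\qquad
b(\tau)=\min\{x:\ell(x)\le\tau\}\quad(\tau>0).
$$
For each $r$, the function $x\mapsto e^{-\min(x,r)}$ is log-convex. By Hölder's inequality, so is any mixture of these functions. Hence $\ell$ is convex. It is also continuous and nonincreasing, with limits $\infty$ and $0$ at $-\infty$ and $+\infty$. Therefore $b$ is finite and
$$
b(\tau)\le x\iff \ell(x)\le\tau. \tag{3}
$$
By (3), the epigraph of $b$ is convex, so $b$ is convex. Define
$$
\tau_k=\sum_{j=1}^k\frac{\xi_j}{j},\qquad Z_T^R=\sum_{k=1}^\infty\big(T+b(\tau_k)\big)^+ . \tag{4}
$$
The $\tau_k$ are the birth times of a Yule process. They are linear in $\xi$, so the partial sums in (4) form a convex representation of $Z_T^R$. We prove in the Appendix that $Z_T^R$ is almost surely finite and that
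$$
\mathcal L_{Z_T^R}(s)=\frac{1-g_R(0)}{1-g_R(s)}. \tag{5}
$$

### B. Continuous and Poisson Sensing

Let $A$ be the access delay within an idle period. Thus $A=0$ for continuous sensing, and $A$ is exponential with rate $\sigma$ for Poisson sensing. An idle period, or its remainder at release, has an exponential length $J$ of mean one. It delivers the packet exactly when $J\ge T+A$, with a fresh copy of $A$ each time. We have
$$
E[e^{-s(T+A)};\,J\ge T+A]=E[e^{-u(T+A)}]=:z(s),\qquad E[e^{-sJ};\,J<T+A]=g_A(s).
$$
Each failure is followed by a busy period, with transform $w=\nu/(s+\nu)$. Let $S_{\rm off}$ be the EDT when the PU is off at release. Summing over the number of failures, as in [1], gives $\mathcal L_{S_{\rm off}}=z/(1-wg_A)$.

Let $B$ be exponential with rate $\nu$ and independent of $A$. Since $z=1-ug_A$ and $E[e^{-uB}]=\nu/(s+\alpha)$, Eq. (2) gives
$$
g_{A+B}=\frac{1+\nu g_A}{s+\alpha},\qquad 1-g_{A+B}=\frac{s+\nu}{s+\alpha}\,(1-wg_A).
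$$
Using also $u-w=s(s+\alpha)/(s+\nu)$, we obtain
$$
\mathcal L_{S_{\rm off}}=\frac{s+\nu}{s+\alpha}\cdot\frac{z}{1-g_{A+B}},\qquad
1-\mathcal L_{S_{\rm off}}=\frac{s\,g_A}{1-g_{A+B}}. \tag{6}
$$

A packet released into a stationary channel first waits through a busy period with probability $1-\pi$. This contributes the factor $\pi+(1-\pi)w=\pi(s+\alpha)/(s+\nu)$. Its EDT $T_{ED}$ therefore satisfies
$$
\mathcal L_{T_{ED}}(s)=\frac{\pi z(s)}{1-g_{A+B}(s)}
=\frac{z(s)}{z(0)}\cdot\frac{1-g_{A+B}(0)}{1-g_{A+B}(s)}, \tag{7}
$$
where we used $1-g_{A+B}(0)=\pi z(0)$. Comparing (7) with (5), we arrive at
$$
T_{ED}\overset{d}{=}T+\widetilde A+Z_T^{A+B}, \tag{8}
$$
with independent terms. The variable $\widetilde A$ is either zero or exponential with rate $\sigma+1$. Properties (P1) and (P2) now give the following result.

**Theorem 1.** *With continuous or Poisson sensing, the EDT of a packet released into the stationary two-state Markov channel has a convex representation. Hence $F(T,d)$ is jointly log-concave on $(0,\infty)\times\mathbb R$, and every percentile $Q_\varepsilon(T)$ is convex in $T$.*

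For continuous sensing, (8) takes the explicit form
$$
T_{ED}\overset{d}{=}T+\sum_{k\ge1}\big(T+b(\tau_k)\big)^+,\qquad
b(\tau)=\begin{cases}\dfrac1\alpha\log\dfrac{\lambda}{e^\tau-1},&\tau\le\log(1+\lambda),\\[2mm] \log(1+\lambda)-\tau,&\tau\ge\log(1+\lambda).\end{cases}
$$
Note that $F^{(c)}(T,d)$ is also the probability that the longest idle run in a window of length $d$ is at least $T$. Theorem 1 thus shows that this longest run has a log-concave survival function.

Note also that the theorem does not extend to arbitrary busy periods. Suppose that they all have length exactly $\lambda$, and that sensing is continuous. The number $K$ of failed attempts satisfies $\Pr(K\ge k)=e^{-kr(T)}$, where $r(T)=-\log(1-e^{-T})$. Moreover,
$$
K\lambda\le T_{ED}\le(K+1)(\lambda+T).
$$
As $\varepsilon\to0$, all limit points of $Q_\varepsilon(T)/\log(1/\varepsilon)$ therefore lie between $\lambda/r(T)$ and $(\lambda+T)/r(T)$. If every percentile were convex, we would have $2Q_\varepsilon(T)\le Q_\varepsilon(T')+Q_\varepsilon(2T-T')$ for $0<T'<T$. Letting $\varepsilon\to0$ and then $T'\to0$ would give
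$$
\frac{2\lambda}{r(T)}\le\frac{\lambda+2T}{r(2T)}.
$$
This is false for small $T$, because $r(2T)/r(T)\to1$.

### C. Perfect Periodic Sensing

We compare the periodic SU with a reference SU on the same channel path. Let $\Pi$ be the set of permitted starting times of the reference SU. It is the real line for continuous sensing and a Poisson process for Poisson sensing. A reference packet of duration $T'$ released at time $r$ is delivered at
$$
T'+\min\{t\ge r:\ t\in\Pi,\ \text{the channel is idle on }[t,t+T')\}. \tag{9}
$$

First take $\Pi=\mathbb R$. By (9), a reference packet of duration $T$ is delivered no later than a periodic packet of duration $T$, provided it is released no later.

Conversely, suppose that a reference packet of duration $T+T_s$ starts its successful attempt at $t$. Consider a periodic packet of duration $T$ released no later than the reference packet. At time $t$, one of three cases holds:

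1. The periodic packet has already been delivered.
2. It is being transmitted.
3. It has a sensing instant $t'\in[t,t+T_s)$.

The channel is idle on $[t,t+T+T_s)$, so in each case the periodic packet is delivered by $t+T+T_s$. We conclude that
$$
F^{(c)}(T+T_s,d)\le F^{(p)}(T,d)\le F^{(c)}(T,d). \tag{10}
$$

### D. Imperfect Periodic Sensing

Let $0<p_e<1$ and $T\ge T_s$. Take $\Pi$ to be a Poisson process on $\mathbb R$ of rate $\sigma=-(\log p_e)/T_s$, so that an interval of length $T_s$ is empty with probability $p_e$. We generate the sensing errors from $\Pi$ by one of two rules.

- **Backward rule.** An idle channel is detected at time $t$ if and only if $\Pi$ meets $(t-T_s,t]$.
- **Forward rule.** An idle channel is detected at time $t$ if and only if $\Pi$ meets $[t,t+T_s)$.

Given the channel path and the arrival times, each sensing instant is determined by the earlier outcomes. Successive instants are at least $T_s$ apart, even when they belong to different packets, because $T\ge T_s$. Each rule therefore inspects disjoint intervals, and produces independent errors of probability $p_e$.

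Under the backward rule, the three-case argument above still applies. Indeed, in the third case the point $t\in\Pi$ lies in $(t'-T_s,t']$, so the sensing at $t'$ succeeds.

Under the forward rule, let $T>T_s$ and suppose that the periodic SU succeeds on $[t,t+T)$. Then $\Pi$ has a point $t'\in[t,t+T_s)$, and the channel is idle on $[t',t'+T-T_s)$. By (9), a reference packet of duration $T-T_s$, released no later, is delivered by $t+T$.

The two couplings give
$$
F^{(\sigma)}(T+T_s,d)\le F^{(im)}(T,d)\le F^{(\sigma)}(T-T_s,d), \tag{11}
$$
for $T\ge T_s$ on the left and $T>T_s$ on the right. For $T_0,T_1\ge3T_s$, Theorem 1 then yields
$$
\begin{aligned}
F^{(im)}(T_\theta-2T_s,d_\theta)&\ge F^{(\sigma)}(T_\theta-T_s,d_\theta)\\
&\ge F^{(\sigma)}(T_0-T_s,d_0)^{1-\theta}F^{(\sigma)}(T_1-T_s,d_1)^{\theta}\\
&\ge F^{(im)}(T_0,d_0)^{1-\theta}F^{(im)}(T_1,d_1)^{\theta}.
\end{aligned} \tag{12}
$$
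The same chain, with (10) in place of (11), gives (1) with $\delta=T_s$ for perfect sensing.

We next show that a shift is needed for every $p_e\in[0,1)$. Put $q=\pi(1-p_e)$. If $0\le x<T_s$, only an attempt starting at time zero can finish by $T+x$. Hence $F(T,T+x)=qe^{-T}$ for every $T>0$. Counting also a first detection at time $T_s$, we get
$$
F(T,T+T_s)\ge qe^{-T+\eta},\qquad
\eta=\log\Big[2-(1-p_e)\big(\pi+(1-\pi)e^{-\alpha T_s}\big)\Big]>0 .
$$
Suppose that (1) holds with some $\delta\in[0,T_s)$. Take $T_0=T_1=d_0=T$ and $d_1=T+T_s$. For every $\theta<1-\delta/T_s$, the left side of (1) equals $qe^{-T+\delta}$, so $\delta\ge\theta\eta$. It follows that $\delta\ge T_s\eta/(T_s+\eta)$. We have proved the following.

**Theorem 2.** *Consider a single packet released into the stationary Markov channel with periodic sensing. Inequality (1) holds for all $T_0,T_1\ge3T_s$, all $d_0,d_1$ and all $\theta\in(0,1)$, with $\delta=T_s$ if $p_e=0$ and with $\delta=2T_s$ if $0<p_e<1$. Any shift $\delta\ge0$ with this property satisfies $\delta\ge T_s\eta/(T_s+\eta)$.*

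As $T_s\to0$, the lower bound is asymptotic to $T_s/2$ for $p_e=0$, and to $T_s$ for fixed $p_e>0$. Both shifts are thus asymptotically within a factor of two of the best possible.

## IV. Application to Secondary Queuing Analysis

In this section, packets of duration $T$ arrive as a Poisson process of fixed rate $a>0$ and are served in order. Following [1], we distinguish two types of packet. A type 1 packet is released when its predecessor departs, and so finds the PU off. A type 2 packet arrives at an empty system.

In every sensing scenario, this is an M/G/1 queue with an exceptional first service [4]. Let $D_n$ be the total delay of packet $n$, from arrival to delivery, and let $\rho=aE[S_{\rm off}]$. The sequence $D_n$ regenerates at type 2 packets. It converges in total variation to a stationary law if $\rho<1$, and tends to infinity in probability otherwise. We write
$$
F_Q(T,d)=\lim_{n\to\infty}\Pr(D_n\le d).
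$$
We first treat continuous and Poisson sensing.

### A. Service Times

A type 1 packet has service time $S_{\rm off}$. By (6), its mean is $g_A(0)/(1-g_{A+B}(0))$. The queue is therefore stable exactly when
$$
g_{A+B}(0)+ag_A(0)<1. \tag{13}
$$
A type 2 packet arrives an exponential time after a departure. It finds the PU on with probability
$$
\int_0^\infty ae^{-at}(1-\pi)(1-e^{-\alpha t})\,dt=\frac1{a+\alpha},
$$
in agreement with [1].

We cannot apply (P3) to these service times. With continuous sensing, $\Pr(S_{\rm off}\le T)=e^{-T}$. The event $T<S_{\rm off}\le T+x$ requires both the first idle period and the first busy period to be at most $x$, so it has probability at most $\nu x^2$. Thus $\log\Pr(S_{\rm off}\le d)$ has right derivative zero at $d=T$ and increases later. It is not concave, and by (P1), $S_{\rm off}$ has no convex representation. We will instead express the delay through an auxiliary queue.

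### B. Queuing Analysis

Assume (13). Let $D$ be the stationary delay and let $\varphi=\mathcal L_D$. The next interarrival time $I$ is independent of $D$. Hence $\Pr(I>D)=\varphi(a)$ and, for $s\ne a$,
$$
E[e^{-s(D-I)};\,I\le D]=\frac{a(\varphi(a)-\varphi(s))}{s-a}.
$$
If $I\le D$, the next delay is $D-I$ plus an independent type 1 service time. Otherwise it is a type 2 service time. Stationarity gives
$$
\varphi(s)=\mathcal L_{S_{\rm off}}(s)\left[\frac{a(\varphi(a)-\varphi(s))}{s-a}+\varphi(a)\Big(1-\frac{s}{(a+\alpha)(s+\nu)}\Big)\right].
$$
Multiplying by $s-a$ and using $(a+\alpha)(s+\nu)-(s-a)=(a+\nu)(s+\alpha)$, we get
$$
\varphi(s)\big[s-a(1-\mathcal L_{S_{\rm off}})\big]
=\varphi(a)\,\frac{a+\nu}{a+\alpha}\cdot\frac{s(s+\alpha)}{s+\nu}\,\mathcal L_{S_{\rm off}} .
$$
After substituting (6), this becomes
$$
\varphi(s)=\frac{c\,z(s)}{1-g_{A+B}(s)-ag_A(s)}, \tag{14}
$$
where $c$ does not depend on $s$.

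The usual decomposition for queues with vacations (cf. [14]) splits (14) into the transform (7) and that of an M/G/1 waiting time with service $S_{\rm off}$. We need a different factorization. Let $\chi$ be an independent Bernoulli variable with $\Pr(\chi=1)=1/(1+a)$, and put
$$
R=A+\chi B .
$$
Then $(1+a)g_R=g_{A+B}+ag_A$, so
$$
\varphi(s)=\frac{c\,z(s)}{1-(1+a)g_R(s)}. \tag{15}
$$

Define an auxiliary service time, with independent terms, by
$$
S^*=T+\widetilde R+Z_T^R .
$$
Tilting preserves independent sums. The tilt of $\chi B$ is zero with probability $a/(a+\pi)$, and is otherwise exponential with rate $\alpha$. Therefore
$$
\widetilde R\overset{d}{=}\widetilde A+\frac1\alpha\big(\xi_0-\log(1+a/\pi)\big)^+,
$$
where $\xi_0$ is an independent exponential variable of mean one. By (P2), $S^*$ has a convex representation. From (2) and (5),
$$
\mathcal L_{S^*}=\frac{1-ug_R}{1-g_R},\qquad \frac{1-\mathcal L_{S^*}}{s}=\frac{g_R}{1-g_R}. \tag{16}
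$$
In particular, $\rho^*=aE[S^*]$ is less than one exactly when $(1+a)g_R(0)<1$, which is condition (13).

Let $V_T=\sup_{k\ge0}\sum_{i=1}^k(S_i^*-I_i)$, with independent variables as in (P3). This family has a convex representation. By the Pollaczek–Khinchine theorem [15], $V_T$ is almost surely infinite if $\rho^*\ge1$, and otherwise
$$
\mathcal L_{V_T}=\frac{1-\rho^*}{1-a(1-\mathcal L_{S^*})/s}=\frac{(1-\rho^*)(1-g_R)}{1-(1+a)g_R}. \tag{17}
$$
The product of $z(s)/z(0)$, (5) and (17) is a constant multiple of (15). Both expressions equal one at $s=0$, so they coincide. We arrive at
$$
D\overset{d}{=}T+\widetilde A+Z_T^R+V_T, \tag{18}
$$
with independent terms. If (13) fails, the right side is infinite and $F_Q=0$. Thus (18) represents $F_Q$ for every $T>0$, and (P1) and (P2) apply.

Finally, consider periodic sensing. Each comparison in Sections III-C and III-D shows that a packet released no later is delivered no later. Give the two compared queues the same arrivals. A release time is the maximum of the arrival time and the previous delivery time, so the comparison extends to all packets by induction. Hence (10), (11) and (12) also hold for $F_Q$. This completes the proof of our main result.

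**Theorem 3.** *Consider the first-in-first-out secondary queue on the two-state Markov channel, with Poisson arrivals of any fixed rate and packets of equal duration $T$.*

1. *With continuous or Poisson sensing, $F_Q(T,d)$ is jointly log-concave on $(0,\infty)\times\mathbb R$. Every percentile of the stationary total delay is convex in $T$ throughout the stability interval.*
2. *With periodic sensing, $F_Q$ satisfies (1) for $T_0,T_1\ge3T_s$, with $\delta=T_s$ if $p_e=0$ and with $\delta=2T_s$ if $0<p_e<1$.*

Note that in the first case $aT\,F_Q(T,d)$, the rate of transmission time delivered within the deadline, is log-concave in $T$. Any positive local maximum over the packet duration is therefore global.

## V. Application to Secondary Network Design

Consider a finite directed acyclic network. Each link $e$ has its own stationary two-state Markov channel and uses continuous or Poisson sensing. The channels and sensing processes are independent, and their parameters may differ. Link $e$ carries one packet of duration $T_e$. That packet is released when all packets entering the link's initial node have been delivered, or at time zero if there are none. Multi-hop relaying and splitting over parallel channels are special cases.

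List the links in topological order. The release time on a link depends only on earlier links. Given these, its channel is still stationary at release. The link EDTs are therefore independent, each with the law in Theorem 1. The completion time is the maximum, over directed paths, of the sum of the EDTs on the path. Properties (P1) and (P2) give the following.

**Theorem 4.** *In this network, the probability $F_N(\mathbf T,d)$ that all packets are delivered by time $d$ is jointly log-concave in $\mathbf T=(T_e)$ and $d$.*

For example, suppose that a message is divided into $k$ nonempty parts, sent over $k$ identical parallel links. Then $F_N$ is symmetric and log-concave, so equal parts are optimal for every deadline.

As a second example, take the fast-fading model of [1] with transmit power $P_e>0$:
$$
T_e(P_e)=\frac{H_e}{W_e\,E[\log_2(1+P_e\gamma_e)]}.
$$
Here $H_e$ is the packet size, $W_e$ is the bandwidth, and $\gamma_e$ is the signal-to-noise ratio at unit power, with positive finite mean. The denominator is positive and concave in $P_e$, so $T_e$ is convex. Moreover, $\log F_N$ is concave by Theorem 4, and nonincreasing in each $T_e$ by (4) and (8). Hence
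$$
\text{minimize }\sum_eP_e\quad\text{subject to}\quad \log F_N(\mathbf T(\mathbf P),d)\ge\log(1-\varepsilon)
$$
is a convex program for every deadline $d$ and every outage level $\varepsilon\in(0,1)$.

## VI. Conclusion

For a two-state Markov primary channel with continuous or Poisson sensing, the probability of meeting a deadline is jointly log-concave in the packet duration and the deadline. We proved this for a single packet on a stationary channel, for the stationary queue with Poisson arrivals, and for acyclic networks with one packet on each independent link. With periodic sensing and durations of at least $3T_s$, the first two results hold up to a shift of at most $2T_s$. Convexity of the percentiles fails for deterministic busy periods, and it remains open which busy-period laws preserve it.

## Appendix

Here we establish Eq. (5). Put $t=\ell(-T)$. Then $t>0$ and
$$
e^{-t}=E[e^{-(T+R)}]=1-g_R(0).
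$$
By (3), the $k$th term of (4) is positive exactly when $\tau_k<t$.

Set $\tau_0=0$. The increment $\tau_k-\tau_{k-1}$ is exponential with rate $k$. On the event that exactly $n$ birth times lie below $t$, their joint density on $0<\tau_1<\dots<\tau_n<t$ is
$$
\left(\prod_{k=1}^n ke^{-k(\tau_k-\tau_{k-1})}\right)e^{-(n+1)(t-\tau_n)}
=n!\,e^{-t}\prod_{k=1}^ne^{\tau_k-t}.
$$
This event has probability $e^{-t}(1-e^{-t})^n$. These probabilities sum to one, so $Z_T^R$ is almost surely finite. The right side above is symmetric in the $\tau_k$. Integrating and summing over $n$, we obtain
$$
\mathcal L_{Z_T^R}(s)=e^{-t}\sum_{n=0}^\infty\left(\int_0^te^{\tau-t}e^{-s(T+b(\tau))}\,d\tau\right)^n. \tag{19}
$$

It remains to evaluate the integral. For $x\ge0$, Eq. (3) shows that $T+b(\tau)>x$ exactly when $\tau<\ell(x-T)$. The measure $e^{\tau-t}d\tau$ on $(0,t)$ gives this set the mass
$$
\begin{aligned}
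e^{-t}\big(e^{\ell(x-T)}-1\big)
&=E\big[e^{-\min(x,\,T+R)}-e^{-(T+R)}\big]\\
&=\int_x^\infty e^{-y}\Pr(T+R>y)\,dy .
\end{aligned}
$$
Its image under $\tau\mapsto T+b(\tau)$ therefore has density $e^{-y}\Pr(T+R>y)$ on $(0,\infty)$. By (2), the integral in (19) equals $g_R(s)$, which is less than one. Summing the geometric series gives Eq. (5). ∎
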